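# The Optimal Burn-in for Simple Regret Minimization in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit learner that must act well at every context first has to give every arm a well-conditioned design. With $A$ arms, $d$ features and context covariance at least $\lambda I$, cycling through the arms takes order $A\log(Ad)/\lambda$ rounds in the worst case. We show that the optimal length of this burn-in is $\Theta((A+\log d)/\lambda)$, and that every policy that ignores the current context needs $\Omega(A\log d/\lambda)$ rounds. The upper bound comes from an online, one-sided partition theorem of Kadison–Singer type. A polynomial-time randomized rule assigns any fixed sequence of vectors in the unit ball to $A$ arms, so that every arm receives a $(1-\eta)/A$ share of the total second moment in every direction, up to an additive loss. Once $A\gtrsim\eta^{-1}\log(d/\eta)$, this loss is $O(1/\eta)$, which is the optimal order even offline. We deduce the minimax length of the exploration phase for pointwise simple regret, up to universal constants.

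## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, selects one of $A$ arms, and observes a reward for that arm alone. Deshmukh et al. (2018) introduced a version with two phases. Feedback is available during a pure exploration phase, and regret is counted during a later exploitation phase. They ask for small simple regret at each individual context, so every arm has to be learned in every direction of the feature space.

Their Contextual-Gap algorithm therefore starts with a *burn-in*, in which it cycles through the arms without looking at the contexts. Suppose that the features have dimension $d$ and conditional covariance at least $\lambda I$. For failure probability $\delta$, their burn-in lasts order $A\lambda^{-2}\log(Ad/(\lambda\delta))$ rounds. They identify it as the additional cost of their bound over non-contextual ones. The matrix Chernoff inequality (Tropp, 2012) shows that $O(A\log(Ad/\delta)/\lambda)$ rounds of cycling already give each arm a smallest eigenvalue of at least one. To our knowledge, this is the best available online guarantee. We ask how short the burn-in can be.

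If all contexts were known beforehand, the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava (2015) would apply. When the total second moment is $mI$ and $A\le m$ is a power of two, repeated halving gives every part a spectrum within $m/A\pm O(\sqrt{m/A})$. Such partitions can now be found in polynomial time (Ezeunala and Jiang, 2026; Jadbabaie, Saberi and Sra, 2026; Kathuria, 2026). These methods need the whole sequence, whereas a bandit learner must commit each context on arrival.

Among online results, Cohen, Musco and Pachocki (2016) remove a $\log d$ factor when selecting a single *reweighted* subsample. Our problem requires $A$ disjoint, unweighted samples. Chandrasekaran, Chekuri and Zhu (2025) pack disjoint spanning sets online with competitive ratio $O(\log^2d)$, and random coloring gives $O(\log d)$ when the optimum is known. Their benchmark is combinatorial, and their logarithmic loss is multiplicative.

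Our contributions are these: 1. We give an online partition rule in which the logarithm of the dimension is paid once and shared by all arms. 2. We determine the optimal burn-in up to constants, and in suitable regimes its leading constant and the order of its second term. 3. We prove that policies that ignore the current context can lose a factor of order $\min(A,\log d)$. 4. We determine the minimax exploration length for pointwise simple regret when $\delta\le1/(8A)$.

Section 2 motivates the question and Section 3 formalizes it. Section 4 gives the algorithm and Section 5 the results. Section 6 discusses their scope, and Section 7 concludes. Proofs are in the appendix.

## 2 Motivation

Deshmukh et al. (2018) consider a satellite that reads one of $A$ magnetometers at a time and receives feedback only on part of its orbit. Suppose its telemetry reports one of $d$ equally likely operating modes. Each sensor must then be tried in each mode. A scheduler that chooses the sensor before reading the mode solves a separate coupon collector problem for each sensor, at a total cost of order $Ad\log d$. A scheduler that rotates the sensors *within each mode* finishes when every mode has appeared $A$ times, which takes order $d(A+\log d)$ rounds.

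Real telemetry is not a list of orthogonal modes. Contexts may never repeat, and a single context may be needed by different sensors in different directions. There is then nothing to rotate within. We show that the additive cost is nevertheless attainable for arbitrary contexts.

## 3 Formal Setting

There are $A\ge2$ arms. Contexts $x_t\in\mathbb R^d$, with $d\ge2$, satisfy $\|x_t\|\le1$. Selecting arm $a_t$ yields the reward $\langle\theta_{a_t},x_t\rangle+\zeta_t$, where $\theta_1,\dots,\theta_A\in\mathbb R^d$ are arbitrary and unknown. This covers the finite-rank kernel model analyzed by Deshmukh et al. (2018), with $x_t$ standing for the feature vector. We make two assumptions.

**A I (Exogenous contexts).** The context sequence is drawn independently of the learner's internal randomness and does not react to its actions. Given this sequence, the internal randomness and the earlier noise, $\zeta_t$ is centered and $\rho$-sub-Gaussian, with $\rho\ge0$.

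**A II (Coverage).** For some $\lambda\in(0,1/d]$ and all $t$, we have $\mathbb E[x_tx_t^\top\mid x_1,\dots,x_{t-1}]\succeq\lambda I$.

The contexts may be dependent and non-stationary. After $T$ rounds, write
$$S=\sum_{t\le T}x_tx_t^\top,\qquad S_a=\sum_{t\le T:\,a_t=a}x_tx_t^\top .$$
A policy is *blind* if it selects $a_t$ before seeing $x_t$. It may still use all earlier contexts and rewards. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants.

### 3.1 Problem Statement

The *optimal burn-in* $N^*(s,\delta)$ is the least $T$ for which some policy guarantees
$$\mathbb P(S_a\succeq sI\text{ for all }a)\ge1-\delta$$
on every instance satisfying A I and A II.

The simple regret of arm $a$ at context $x$ is $R_a(x)=\max_b\langle\theta_b-\theta_a,x\rangle$. The *optimal exploration length* $T^*(\epsilon,\delta)$ is the least $T$ for which some policy outputs a rule $\Omega$ satisfying
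$$\mathbb P(R_{\Omega(x)}(x)\ge\epsilon)\le\delta$$
on every such instance and for every fixed $x$ with $\|x\|\le1$.

## 4 Algorithm

### 4.1 Ledgers and Spread Sets

The algorithm keeps positive definite matrices that we call *ledgers*. A ledger is credited when its owner receives a context and charged when it does not. As long as it stays positive definite, its owner has received all that it was charged, up to the initial balance. For $B\succ0$ and $H\succeq0$, define
$$D_H(B)=\frac{\det(B+H)}{\det B}.$$

**Lemma 4.1 (Ledger step).** *Let $B\succ0$, $\gamma\ge0$ and $\pi=\min\{1,\gamma(1+x^\top B^{-1}x)\}$. Let $B'$ equal $B^+=B+xx^\top$ with probability $\pi$, and $B^-=B-\gamma xx^\top$ otherwise. Then $B'\succ0$ and $\mathbb E\,D_H(B')\le D_H(B)$ for every $H\succeq0$. If $\pi<1$, then $D_H(B^+)\le D_H(B^-)$.*

This step is a variant of the barrier method of Batson, Spielman and Srivastava (2012), as randomized by Lee and Sun (2015) and made online by Cohen et al. (2016). Tracking $D_H$ for all $H$ lets us bound joint selection probabilities as well as individual ones.

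A random set $\mathcal T$ is *$p$-spread* if $\mathbb P(J\subseteq\mathcal T)\le p^{|J|}$ for every set $J$. The next lemma is a consequence of the selector process theorem of Park and Pham (2024).

**Lemma 4.2 (Spread sets carry little mass).** *There is a universal constant $K\ge1$ with the following property. Let $v_1,\dots,v_T$ be fixed vectors in the unit ball of $\mathbb R^d$. Let $\mathcal T\subseteq[T]$ be $p$-spread with $0<p<1$, and let $L\ge\max(1,\log d)$. With probability at least $1-e^{-L}$,*
$$\sum_{t\in\mathcal T}v_tv_t^\top\preceq K\Big(p\sum_{t\le T}v_tv_t^\top+LI\Big).$$

### 4.2 Sample-and-Repair Algorithm

Fix $\eta\in(0,1/8]$ and $\delta\in(0,1/2]$. Let $n$ be the least multiple of $A$ that is at least
$$n_0=\frac{64K}{\eta}\log\frac{96Kd}{\eta\delta}.$$
There are $n$ *slots*, and each arm owns $n/A$ of them. Set
$$L=\frac{\eta n}{32K},\qquad \ell=\frac nL=\frac{32K}{\eta},\qquad p=\frac{1-\eta}{n},\qquad c=\frac1{8KL}=\frac4{\eta n}.$$

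> **Algorithm 1: Sample-and-Repair**
>
> Initialize $G_i=\ell I$ and $B_i=I$ for each slot $i$. In round $t$:
>
> 1. Observe $x_t$. For each $i$, set $q_{i,t}=x_t^\top G_i^{-1}x_t$ and $w_{i,t}=q_{i,t}/(1+q_{i,t})$. Call the round *overloaded* if $\sum_iw_{i,t}>2L$.
> 2. Independently draw $U_t$, equal to each $i\in[n]$ with probability $p$ and to $0$ with probability $\eta$.
> 3. For each $i$, add $x_tx_t^\top$ to $G_i$ if $U_t=i$. Otherwise subtract $p(1-w_{i,t})x_tx_t^\top$ from $G_i$.
> 4. If $U_t\ne0$, slot $U_t$ receives the context.
> 5. If $U_t=0$ and the round is not overloaded, it is a *repair round*. Offer the context to slots $1,2,\dots,n$ in order, stopping when one accepts. Slot $i$ accepts with probability $\min\{1,\,c\,w_{i,t}(1+x_t^\top B_i^{-1}x_t)\}$. If it accepts, it receives the context and adds $x_tx_t^\top$ to $B_i$. If it declines, it subtracts $c\,w_{i,t}x_tx_t^\top$ from $B_i$.
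> 6. Select the arm that owns the receiving slot, or any arm if there is none.
>
> For exploitation, fit $\hat\theta_a$ by least squares and set $\Omega(x)=\arg\max_a\langle\hat\theta_a,x\rangle$.

Steps 3 and 5 are both instances of Lemma 4.1, so all ledgers stay positive definite. In step 3, $\gamma=p/(1+q_{i,t})$ and $\pi=p$. A round costs $O(nd^2)$ arithmetic operations using rank-one inverse updates. The algorithm does not need to know $T$, $\lambda$, $\rho$ or $\epsilon$.

### 4.3 Comparison of Sample-and-Repair and Uniform Sampling

With probability $1-\eta$, a round of the algorithm is a round of uniform sampling. To see what the other rounds do, suppose that the contexts are basis vectors and $x_t=e_j$. Let $g$ be the $j$th diagonal entry of $G_i$, so that $w_{i,t}=1/(1+g)$.

- If $g$ is large, slot $i$ has been well served in this direction. Nearly its whole share $p$ is charged to $G_i$.
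- If $g$ is small, slot $i$ has been unlucky. Most of its share is deferred to the repair rounds, where its acceptance probability reaches one before $B_i$ is exhausted.

Combining a main procedure with a small reserve is familiar from online edge coloring (Blikstad et al., 2024). The difficulty here is that early slots might consume all the repair rounds in some direction. The analysis rules this out in all directions at once.

## 5 Learning Theoretic Analysis

The first three results hold for any fixed sequence $x_1,\dots,x_T$ in the unit ball, with no coverage assumption. Probabilities refer to the algorithm's randomness.

**Lemma 5.1 (Overload is rare).** *Each round is overloaded with probability at most $e^{-L}$.*

**Lemma 5.2 (Accepted rounds are spread).** *Conditionally on $U_1,\dots,U_T$, the set $\mathcal T$ of repair rounds in which some slot accepts is $1/(2K)$-spread.*

By Lemma 4.2, the accepted rounds then leave about half of the repair mass untouched. Every slot declined those untouched rounds and was charged for them. Its ledger therefore certifies that it was served in other rounds.

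**Theorem 5.3 (Online partition).** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all arms $a$,*
$$S_a\succeq\frac{1-3\eta}{A}\,S-C\left(\frac1\eta+\frac{\log(d/(\eta\delta))}{\eta^2A}\right)I.$$

For uniform sampling, the matrix Chernoff inequality gives an additive loss of order $\eta^{-1}\log(Ad/\delta)$. In Theorem 5.3 the loss is $O(1/\eta)$ as soon as $A\ge\eta^{-1}\log(d/(\eta\delta))$. We now impose A I and A II and obtain matching lower bounds.

**Theorem 5.4 (Optimal burn-in).** *Let $s\ge1$ and $0<\delta\le1/4$.*

*(a) For every $\eta\in(0,1/8]$,*
$$\max\Big\{As,\ \frac12\log\frac d{2\delta}\Big\}\le\lambda N^*(s,\delta)\le(1+8\eta)As+C\Big(\frac A\eta+\frac{\log(d/(\eta\delta))}{\eta^2}\Big).$$
*In particular,*
$$N^*(s,\delta)\asymp\frac{As+\log(d/\delta)}{\lambda}.$$

*(b) If $d\ge16$, every blind policy needs at least $A\log d/(8\lambda)$ rounds.*

*(c) If $\lambda=1/d$ and $d\ge64A^2s^2$ is even, then $\lambda N^*(s,\delta)\ge A(s+\sqrt{s/8})$.*

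*All lower bounds use i.i.d. contexts. Those in (a) and (c) also hold for a learner that sees all contexts in advance.*

If $s\to\infty$ and $\log(d/\delta)=o(As)$, part (a) gives $N^*=(1+o(1))As/\lambda$. This includes targets $s$ far below $\log d$. If the conditions of (c) hold and $A\ge\sqrt s\log(ds/\delta)$, the choice $\eta=1/(8\sqrt s)$ gives
$$\lambda N^*(s,\delta)=A\big(s+\Theta(\sqrt s)\big).$$
Thus the term $1/\eta$ in Theorem 5.3 has the optimal order, even among offline partitions.

**Theorem 5.5 (Optimal exploration length).** *For all $\epsilon>0$ and $0<\delta\le1/(8A)$,*
$$T^*(\epsilon,\delta)\asymp\frac1\lambda\left(A+\log\frac d\delta+\frac{A\rho^2}{\epsilon^2}\log\frac1\delta\right),$$
*and Algorithm 1 attains this order. If $d\ge16$, every blind policy needs at least $A\log d/(32\lambda)$ rounds, whatever its recommendation rule, even when $\rho=0$.*

For example, take $\delta=1/(8A)$ and $\rho^2\log(1/\delta)\le\epsilon^2$. Then every blind policy is slower than Algorithm 1 by a factor of order at least $\min(A,\log d)$.

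## 6 Discussion

The improvement in Theorem 5.5 concerns high-dimensional problems with little noise. When $\rho^2\epsilon^{-2}\log(1/\delta)$ exceeds $\log(Ad/\delta)$, cycling already has the optimal order. The theorem is a worst-case statement and does not address gap-dependent rates.

The noiseless lower bounds in Theorem 5.5 use parameters of large norm and a test context that does not occur during exploration. Assumption A II permits such a context, since the context law may change with time.

Exogeneity is essential to our proofs, because the supermartingales involve future contexts. We do not know whether the additive burn-in is attainable when contexts react to the selected arms. Theorem 5.3 is one-sided, and we do not claim that its term containing $\eta^{-2}$ is optimal. The constant $K$ is large, and we make no empirical claim.

## 7 Conclusion

The burn-in of a contextual bandit cannot be removed, but its two costs can be made to add instead of multiply. The learner waits order $\log(d/\delta)/\lambda$ rounds for all directions to appear, and spends order $1/\lambda$ rounds per arm. Reaching this optimum requires looking at the current context, and a small fraction of such rounds suffices.

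## A Probabilistic Tools

**Fact A.1 (Tropp, 2012, Corollary 3.3 and Lemma 5.8, applied successively to conditional expectations).** *Let $Y_1,\dots,Y_T$ be adapted $d\times d$ matrices with $0\preceq Y_t\preceq I$. Put $Y=\sum_tY_t$ and $M=\sum_t\mathbb E_{t-1}Y_t$. For every real $\beta$,*
$$\mathbb E\operatorname{tr}\exp\big(\beta Y-(e^\beta-1)M\big)\le d.$$

Take $\beta=-\alpha$ with $\alpha\in(0,1]$. Markov's inequality and $1-e^{-\alpha}\ge\alpha-\alpha^2/2$ show that, with probability at least $1-de^{-z}$,
$$Y\succeq(1-\alpha/2)M-(z/\alpha)I.\tag{1}$$
Take $\beta=1$. If $M\preceq mI$ surely, Jensen's inequality gives
$$\mathbb E\|Y\|\le(e-1)m+\log d.\tag{2}$$

**Fact A.2 (Park and Pham, 2024, Theorem 1.2).** *There is a universal constant $K_0\ge1$ with the following property. Let $X$ be a finite set, and let $X_p$ contain each element independently with probability $p\in(0,1)$. For $W\subseteq X$, let $F(W)=\sup_{\omega\in\Lambda}\sum_{i\in W}\omega_i$, where $\Lambda$ is a bounded collection of nonnegative weight vectors. Then there is a family $\mathcal G$ of subsets of $X$ with $\sum_{J\in\mathcal G}p^{|J|}\le1/2$, such that every $W$ with $F(W)>K_0\,\mathbb EF(X_p)$ contains a member of $\mathcal G$.*

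### A.1 Proof of Lemma 4.1

Put $q=x^\top B^{-1}x$ and $q'=x^\top(B+H)^{-1}x\le q$. Whenever $1+\tau q>0$, the matrix $B+\tau xx^\top$ is positive definite, and the matrix determinant lemma gives
$$\frac{D_H(B+\tau xx^\top)}{D_H(B)}=\frac{1+\tau q'}{1+\tau q}=1-(q-q')\frac{\tau}{1+\tau q}.$$
Hence $D_H(B^+)\le D_H(B)$, which settles the case $\pi=1$.

If $\pi<1$, then $0<1-\pi\le1-\gamma q$. So $B^-\succ0$ and $D_H(B^-)\ge D_H(B)$. Finally, for the random step $\tau\in\{1,-\gamma\}$,
$$\mathbb E\,\frac{\tau}{1+\tau q}=\gamma-\gamma\,\frac{1-\pi}{1-\gamma q}\ge0.\qquad\square$$

### A.2 Proof of Lemma 4.2

Put $V=p\sum_tv_tv_t^\top+LI$ and $u_t=V^{-1/2}v_t$. Then $\|u_t\|^2\le1/L$ and $p\sum_tu_tu_t^\top\preceq I$.

Let $N=\lceil e^L\rceil$ and $X=[T]\times[N]$, and define
$$F(W)=\max_{j\le N}\Big\|\sum_{t:(t,j)\in W}u_tu_t^\top\Big\|=\max_{j\le N}\ \sup_{\|y\|=1}\sum_{t:(t,j)\in W}\langle y,u_t\rangle^2 .$$
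This has the form required by Fact A.2. It is also the norm of a block-diagonal matrix of dimension $dN$. Applying (2) to $L$ times this matrix gives
$$L\,\mathbb EF(X_p)\le(e-1)L+\log(dN)\le5L.$$

Let $W$ consist of $N$ independent copies of $\mathcal T$, one in each block. Then $W$ is $p$-spread. A union bound over $\mathcal G$ gives $\mathbb P(F(W)>5K_0)\le1/2$.

Let $\pi$ be the probability that $\|\sum_{t\in\mathcal T}u_tu_t^\top\|>5K_0$. We have shown that $(1-\pi)^N\ge1/2$, so $\pi\le(\log2)/N\le e^{-L}$. Take $K=5K_0$ and conjugate by $V^{1/2}$. $\square$

## B Analysis of the Partition

### B.1 Proof of Lemma 5.1

Fix $t$ and put $H=x_tx_t^\top$. We claim that $\Phi=\prod_{i\le n}D_H(G_i)$ is a supermartingale over the rounds before $t$.

Condition on the history before one such round. The $i$th factor becomes some value $f_i^+$ if slot $i$ is drawn, and some value $f_i^-\ge f_i^+$ otherwise. Put $z_i=p(1-f_i^+/f_i^-)\in[0,1]$. At most one slot is drawn, so the new product $\Phi'$ satisfies
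$$\mathbb E\Phi'=\Big(1-\sum_iz_i\Big)\prod_if_i^-\le\prod_i(1-z_i)f_i^-=\prod_i\big(pf_i^++(1-p)f_i^-\big)\le\Phi.$$
The last inequality is Lemma 4.1.

Initially $\Phi\le(1+1/\ell)^n\le e^L$. At the start of round $t$,
$$\Phi=\prod_i(1+q_{i,t})\ge\exp\Big(\sum_iw_{i,t}\Big),$$
because $\log(1+q)\ge q/(1+q)$. Markov's inequality bounds the probability of overload by $e^L/e^{2L}$. $\square$

### B.2 Proof of Lemma 5.2

Condition on $U_1,\dots,U_T$. The ledgers $G_i$ do not depend on step 5, so this fixes all weights $w_{i,t}$ and the set $\mathcal R$ of repair rounds. Implement step 5 with an independent uniform random number for each pair $(i,t)$. The set of rounds offered to slot $i$ is then determined by the random numbers of slots $1,\dots,i-1$.

Condition on those numbers as well, and fix $J_i\subseteq\mathcal R$. We claim that
$$\mathbb P(\text{slot }i\text{ accepts every round of }J_i)\le\prod_{t\in J_i}2c\,w_{i,t}.\tag{3}$$
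We may assume that every round of $J_i$ is offered to slot $i$, since otherwise the probability is zero.

Let $B_{i,r}$ be the ledger before round $r$, and let $H_r=\sum_{t\in J_i,\,t\ge r}x_tx_t^\top$. Define
$$\Psi_r=\mathbf 1\{\text{slot }i\text{ accepted every }t\in J_i\text{ with }t<r\}\cdot D_{H_r}(B_{i,r})\prod_{t\in J_i,\,t\ge r}c\,w_{i,t}.$$
This is a supermartingale, as the following three cases show.

- If round $r$ is not offered to slot $i$, nothing changes.
- If it is offered and $r\notin J_i$, Lemma 4.1 applies.
- If $r\in J_i$, put $q=x_r^\top B_{i,r}^{-1}x_r$. Declining sets $\Psi_{r+1}=0$. Acceptance has probability at most $c\,w_{i,r}(1+q)$, and
$$(1+q)\,D_{H_{r+1}}(B_{i,r}+x_rx_r^\top)=D_{H_r}(B_{i,r}).$$

The final value $\Psi_{T+1}$ is the indicator of the event in (3). Also $D_{H_1}(I)\le2^{|J_i|}$, since adding $x_tx_t^\top$ to a matrix $\succeq I$ at most doubles its determinant. This proves (3).

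Now let $J\subseteq\mathcal R$. If $J\subseteq\mathcal T$, the accepting slots partition $J$ into sets $J_1,\dots,J_n$. For a fixed partition, the bounds (3) multiply by successive conditioning. Summing over partitions gives
$$\mathbb P(J\subseteq\mathcal T)\le\prod_{t\in J}\Big(2c\sum_iw_{i,t}\Big)\le(4cL)^{|J|}=(2K)^{-|J|},$$
because repair rounds are not overloaded. If $J\not\subseteq\mathcal R$, the probability is zero. $\square$

### B.3 Proof of Theorem 5.3

Let $\mathcal O$ be the set of overloaded rounds, and put $O=\sum_{t\in\mathcal O}x_tx_t^\top$. For each slot $i$, define
$$W_i=\sum_{t\notin\mathcal O}w_{i,t}x_tx_t^\top,\qquad V_i=\sum_{t\in\mathcal R}w_{i,t}x_tx_t^\top,\qquad Z_i=\sum_{t\in\mathcal T}w_{i,t}x_tx_t^\top .$$

**Three likely events.** Let $S^\dagger$ be the pseudoinverse of $S$. Lemma 5.1 gives
$$\mathbb E\operatorname{tr}(S^\dagger O)\le e^{-L}\sum_tx_t^\top S^\dagger x_t\le de^{-L}.$$
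Since $O\preceq\operatorname{tr}(S^\dagger O)\,S$, Markov's inequality shows that, except with probability $de^{-L}/\eta$,
$$O\preceq\eta S.\tag{4}$$

The weight $w_{i,t}$ and the overload status are determined before $U_t$ is drawn. So (1), with $\alpha=1$ and $M=\eta W_i$, shows that, except with probability $de^{-L}$,
$$V_i\succeq\tfrac\eta2W_i-LI.\tag{5}$$

Finally, condition on $U_1,\dots,U_T$ and apply Lemmas 5.2 and 4.2 to the vectors $\sqrt{w_{i,t}}\,x_t$ with $t\in\mathcal R$. Except with probability $e^{-L}$,
$$Z_i\preceq\tfrac12V_i+KLI.\tag{6}$$

We have $n\ge1/\eta$ and $L\ge2\log(96Kd/(\eta\delta))$. The total failure probability over all slots is therefore at most
$$3nde^{-L}=\frac{96Kd}{\eta}\,Le^{-L}\le\frac{96Kd}{\eta}\,e^{-L/2}\le\delta.$$
Assume from now on that (4)–(6) hold for all $i$.

**Reading the ledgers.** Let $S_i'$ and $S_i''$ be the sums of $x_tx_t^\top$ over the rounds that slot $i$ receives in steps 4 and 5, respectively. Since $G_i\succ0$,
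$$\ell I+S_i'\succeq p\sum_{t:U_t\ne i}(1-w_{i,t})x_tx_t^\top\succeq p(S-O-W_i)-pS_i'.$$
With (4), this gives
$$(1+p)S_i'\succeq p(1-\eta)S-pW_i-\ell I.\tag{7}$$

Slot $i$ declined every round of $\mathcal R\setminus\mathcal T$. So $B_i\succ0$, together with (6) and (5), gives
$$S_i''\succeq c(V_i-Z_i)-I\succeq\frac{c\eta}4W_i-\big(1+c(K+\tfrac12)L\big)I\succeq pW_i-2I.\tag{8}$$
Here we used $c\eta/4=1/n\ge p$ and $cL=1/(8K)$.

The terms in $W_i$ cancel when we add (7) and (8). Since $p\le\eta$, we have $p/(1+p)\ge(1-\eta)^2/n$. Therefore
$$S_i'+S_i''\succeq\frac{1-3\eta}{n}S-(\ell+2)I.$$
Sum over the $n/A$ slots of arm $a$, and use $n/A\le1+n_0/A$. $\square$

## C Burn-in Analysis

In the *coupon process*, the contexts are i.i.d. They equal each of $e_1,\dots,e_d$ with probability $\lambda$, and $0$ otherwise. This process satisfies A II. Call an arm *complete* if it has received every $e_j$, and let $Q$ be the number of complete arms after $T$ rounds.

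**Lemma C.1.** *Under the coupon process:*

*(i) The probability that $m$ contexts include every $e_j$ is at most $1/(1+de^{-2\lambda m})$.*

*(ii) Every policy has $\mathbb EQ\le\lambda T$.*

*(iii) Every blind policy has $\mathbb EQ\le A/\sqrt d+4\lambda T/\log d$.*

*Proof.* (i) Let $X$ count the missing basis vectors. Since $\lambda\le1/2$, we have $\mathbb EX=d(1-\lambda)^m\ge de^{-2\lambda m}$. Since $1-2\lambda\le(1-\lambda)^2$, we have $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. The second moment inequality gives $\mathbb P(X>0)\ge\mathbb EX/(1+\mathbb EX)$.

(ii) Each complete arm uses its own occurrence of $e_1$.

(iii) Under a blind policy, $x_t$ is independent of the past and of $a_t$. We may therefore give each arm its own i.i.d. list of contexts and reveal the next entry whenever that arm is selected. Put $m=\log d/(4\lambda)$. At most $T/m$ arms are selected more than $m$ times. Any other arm is complete only if the first $\lfloor m\rfloor$ entries of its list include every $e_j$. By (i), this has probability at most $d^{-1/2}$. $\square$

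### C.1 Proof of Theorem 5.4

**Upper bound in (a).** By A II and (1), with probability at least $1-\delta/2$,
$$S\succeq\big((1-\eta/2)\lambda T-\eta^{-1}\log(2d/\delta)\big)I.$$
By A I, we may condition on the contexts and apply Theorem 5.3 with $\delta/2$. With probability at least $1-\delta$, every arm then satisfies
$$\lambda_{\min}(S_a)\ge(1-4\eta)\frac{\lambda T}A-C\Big(\frac1\eta+\frac{\log(d/(\eta\delta))}{\eta^2A}\Big).$$
Solve for $T$, using $1/(1-4\eta)\le1+8\eta$.

**Lower bounds in (a).** Let the contexts be uniform on $\{\sqrt{\lambda d}\,e_j:j\le d\}$. Then $\operatorname{tr}S=\lambda dT$, while success requires $\operatorname{tr}S\ge Ads$. So $\lambda T\ge As$.

Under the coupon process, success requires every $e_j$ to appear. Lemma C.1(i) gives $de^{-2\lambda T}\le\delta/(1-\delta)\le2\delta$.

**Part (b).** Under the coupon process, success with probability at least $3/4$ forces $\mathbb EQ\ge3A/4$. For $d\ge16$, Lemma C.1(iii) then gives $4\lambda T/\log d\ge A/2$.

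**Part (c).** The argument is of Alon–Boppana type; see Srivastava and Trevisan (2018) for related bounds on sparsifiers.

Let $x_t=(e_j+\sigma e_k)/\sqrt2$. Here $j$ and $k$ are uniform on the first and second halves of $[d]$, and $\sigma$ is a uniform sign, all independent. The covariance is $I/d$. View each round as an edge $\{j,k\}$ of a bipartite multigraph.

We may assume $T\le2Asd$, since otherwise the claim holds. The expected number of pairs of parallel edges is at most $2T^2/d^2\le d/8$. Call a vertex *clean* if it lies on no repeated edge. By Markov's inequality, with probability at least $1/2$ there are at least $d/2$ clean vertices. The policy succeeds with probability at least $3/4$, so we may fix an outcome on which both events occur.

Choose an arm $a$ with at most $T/A$ edges, and take degrees and neighbors in its graph. Let $0<\mu<2s$. The matrix $2S_a-\mu I$ is positive definite, with diagonal entries $g_j=\deg(j)-\mu>0$. The clean neighbors of $j$ are pairwise non-adjacent, and each is joined to $j$ by exactly one edge. Taking a Schur complement on $j$ and these neighbors gives
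$$g_j\ge\sum_{k\sim j,\ k\text{ clean}}\frac1{g_k}.$$
Put $\Gamma=\sum_jg_j$. Summing over $j$ and applying the Cauchy–Schwarz inequality,
$$\Gamma\ge\sum_{k\text{ clean}}\frac{\deg(k)}{g_k}\ge\frac{\mu(d/2)^2}{\Gamma}.$$
Hence $d\sqrt\mu/2\le\Gamma\le2T/A-\mu d$. Letting $\mu\uparrow2s$ gives $T/d\ge A(s+\sqrt{s/8})$. $\square$

## D Simple Regret Analysis

### D.1 Proof of Theorem 5.5

**Upper bound.** Put $s=1+8\rho^2\epsilon^{-2}\log(4A/\delta)$. Run Algorithm 1 with $\eta=1/8$ as in Appendix C.1, with $\delta/2$ in place of $\delta$. After $C(As+\log(d/\delta))/\lambda$ rounds, all arms satisfy $S_a\succeq sI$ with probability at least $1-\delta/2$.

The selected arms do not depend on the rewards. Condition on contexts and internal randomness for which this event holds. For $\|x\|\le1$,
$$\langle\hat\theta_a-\theta_a,x\rangle=\sum_{t:a_t=a}(x^\top S_a^{-1}x_t)\,\zeta_t$$
is sub-Gaussian with variance proxy $\rho^2x^\top S_a^{-1}x\le\rho^2/s$. Its absolute value is at least $\epsilon/2$ with probability at most $\delta/(2A)$. If this happens for no arm, the regret is below $\epsilon$. Finally, $\log(4A/\delta)\le2\log(1/\delta)$.

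**Lower bounds without noise.** Fix a policy that meets the guarantee. Use the coupon process, zero noise, and the test context $u=d^{-1/2}(1,\dots,1)$. Let $g_1,\dots,g_A$ be independent with law $N(0,v(I-uu^\top))$, where $v>0$.

Under $\mathbb P_0$, set $\theta_b=g_b$ for all $b$. Under $\mathbb P_a$, do the same except that $\theta_a=g_a+\epsilon u$. Under $\mathbb P_a$, every arm other than $a$ has regret exactly $\epsilon$ at $u$. Hence $\mathbb P_a(\Omega(u)\ne a)\le\delta$.

Let $E_{a,j}$ be the event that $\Omega(u)\ne a$ and that $j$ is the smallest index for which arm $a$ never receives $e_j$. For fixed parameters, the probability of $E_{a,j}$ does not depend on the $j$th coordinate of $\theta_a$. Indeed, two runs that differ only in this coordinate agree until arm $a$ receives $e_j$.

Under both $\mathbb P_0$ and $\mathbb P_a$, the other $d-1$ coordinates of $\theta_a$ are Gaussian with the nonsingular covariance $v(I_{d-1}-\mathbf 1\mathbf 1^\top/d)$. Their means differ by a vector that does not depend on $v$. The total variation distance between these two laws thus tends to zero as $v\to\infty$, and so $|\mathbb P_0(E_{a,j})-\mathbb P_a(E_{a,j})|\to0$. Summing over $j$, we obtain for large $v$ and every $a$,
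$$\mathbb P_0(a\text{ is incomplete and }\Omega(u)\ne a)\le2\delta.\tag{9}$$

Only one arm is recommended, so summing (9) over $a$ gives $\mathbb E_0[A-Q]\le1+2A\delta\le5/4$. Thus $\mathbb E_0Q\ge3A/8$. Lemma C.1(ii) yields $\lambda T\ge3A/8$. For a blind policy and $d\ge16$, Lemma C.1(iii) yields $\lambda T\ge A\log d/32$.

If some $e_j$ never appears, then arms 1 and 2 are both incomplete, and at least one of them is not recommended. By (9), this has probability at most $4\delta\le1/4$. Lemma C.1(i) gives $de^{-2\lambda T}\le6\delta$, that is,
$$\lambda T\ge\tfrac12\log\frac d{6\delta}.$$

**Lower bound with noise.** Let $\rho>0$. Use the coupon process, independent $N(0,\rho^2)$ noise, and the test context $e_1$. When all parameters are zero, at least $A-1$ arms are recommended with probability at most $1/2$. One of them, say $a$, receives $e_1$ at most $\lambda T/(A-1)$ times in expectation.

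Now change $\theta_a$ to $\epsilon e_1$. The probability of $\{\Omega(e_1)\ne a\}$ must fall from at least $1/2$ to at most $\delta$. The chain rule and the data processing inequality for relative entropy (Lattimore and Szepesvári, 2020, Chapters 14–15) give
$$\frac{\lambda T}{A-1}\cdot\frac{\epsilon^2}{2\rho^2}\ge\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}.$$

Since $\delta\le1/16$ and $d/\delta\ge32$, the three lower bounds on $\lambda T$ are at least constant multiples of $A$, $\log(d/\delta)$ and $A\rho^2\epsilon^{-2}\log(1/\delta)$. Their maximum is at least one third of their sum. $\square$
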